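\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumptions}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\F{\mathcal F}
\def\I{\mathcal I}
\def\A{\mathcal A}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\1{\mathbf 1}

\begin{document}

\centerline{\textbf{A SHORT PROOF OF THE RANDOMIZED}}
\vskip0.2cm
\centerline{\textbf{CENTRAL LIMIT THEOREM}}
\vskip0.2cm
\centerline{\textbf{FOR HOMOGENEOUS RANDOM FIELDS}}
\vskip0.5cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip0.5cm

\begin{abstract}
We give a short proof of the randomized central limit theorem of Yu.~Davydov and A.~Tempelman under their hypotheses: the components of the field are homogeneous, square integrable and of positive conditional variance, and they are observed at $k_n\to\infty$ independent uniform points of pointwise averaging sets. The characteristic function of one observation is expanded before it is centered, so the ergodic theorem is needed only for a fixed list of functions. Neither the Lindeberg theorem nor any other central limit theorem is used. The same expansion leads to the invariance principle. For ergodic fields with an arbitrary marginal law we also prove that the conditionally centered empirical process converges to the Brownian bridge and, if $k_n/\log n\to\infty$, the Glivenko--Cantelli theorem.
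\end{abstract}

\section{Preliminaries}

\subsection{Short overview of the note}
A homogeneous random field may violate the Central Limit Theorem (CLT), even if it is ergodic and bounded. Tempelman \cite{T1} showed that asymptotic normality is restored when the field is observed at randomly chosen points, provided it has a moment of order $2+\delta$. Davydov and Tempelman \cite[Theorem 1]{DT} reduced this requirement to a finite second moment. Our purpose is to prove their theorem, at full strength, by a computation a few lines long.

In \S\ref{rand} we describe the sets from which the points are drawn. In \S\ref{taylor} we expand the characteristic function of one observation (Proposition \ref{exp}). In \S\ref{clt} the CLT (Theorem \ref{CLT}) is obtained by raising this expansion to a power. \emph{These two steps are the whole proof of the main theorem.}

The remaining parts are not needed for the CLT. They give direct proofs of the other principal results of \cite{DT}: the invariance principle (Subsection \ref{ip}) and the two theorems on empirical distribution functions (\S\ref{ed}). Rates of convergence are not considered.

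\subsection{The ``time'' set and the random fields}
Let $T$ be $\R^m$ with the Lebesgue measure $\la$, or $\Z^m$ with the counting measure $\la$. Let $X(t)=(X^1(t),\dots,X^d(t))$, $t\in T$, be a random field over $(\Omega_X,\F_X,P_X)$. All fields are jointly measurable in $(t,\omega)$.

A field $Y$ is \emph{homogeneous} if shifts of $T$ do not change its finite-dimensional distributions. In this case $\I_Y$ stands for the $\sigma$-field of events which are determined by $Y$ and are shift-invariant up to null sets. The field is \emph{ergodic} if $\I_Y$ is trivial. If $Y$ is homogeneous and ergodic, then so is $g(Y(t))$ for every Borel function $g$.

\subsection{Randomizing points}\label{points}
For $l=1,\dots,d$ we are given Borel sets $T_n^l\subset T$ with $0<\la(T_n^l)<\infty$ and positive integers $k_n^l\to\infty$. For each $n$, the points $\tau^l_{n,j}$ ($1\le j\le k_n^l$, $1\le l\le d$) are independent, and $\tau^l_{n,j}$ is uniform on $T_n^l$. They are defined over another space $(\Omega_\tau,\F_\tau,P_\tau)$, and $P_{X,\tau}:=P_X\times P_\tau$. Points with different $n$ may depend on each other in any way. The index $l$ is omitted when only one array of points is involved.

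\subsection{Notation and tools}
The expectations for the three measures above are $E_X$, $E_\tau$ and $E_{X,\tau}$. The symbol $\overset{Q}{\Longrightarrow}$ denotes convergence in distribution under $Q$. Besides L\'evy's continuity theorem, the proof of the CLT uses two facts from calculus:
\begin{gather}
|e^{iy}-1-iy+\tfrac12y^2|\le y^2\min(1,|y|),\qquad y\in\R;\label{tay}\\
(1+w_n)^{b_n}\to e^{z}\quad\text{if } w_n\to0 \text{ and } b_nw_n\to z.\label{pow}
\end{gather}
In \eqref{pow} the $w_n$ are complex numbers and the $b_n$ are nonnegative integers.

\section{Randomization over pointwise averaging sets}\label{rand}
Let $X$ be a scalar homogeneous field and $f$ a Borel function such that $E_X|f(X(0))|<\infty$. By the Fubini theorem, almost every path of $f(X(t))$ is integrable over all the sets $T_n$. For such a path
$$
E_\tau f(X(\tau_{n,1}))=\frac1{\la(T_n)}\int_{T_n}f(X(t))\,\la(dt).
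$$
The hypothesis imposed on the sets in \cite{DT} can therefore be written as follows.

\begin{definition}
The sequence $\{T_n\}$ is \emph{pointwise averaging} if the Pointwise Ergodic Theorem (PET) holds along it: for all $X$ and $f$ as above,
\begin{equation}\label{PET}
E_\tau f(X(\tau_{n,1}))\to E_X[f(X(0))\,|\,\I_X]\qquad P_X\text{-a.s.}
\end{equation}
\end{definition}

\begin{example}\label{convex}
Increasing bounded convex sets in $\R^m$ whose inradii tend to infinity have this property; see \cite[Ch.~6]{Te} and \cite[Example 1]{DT}.
\end{example}

If $E_X[X(0)^2]<\infty$, the mean and the variance of the path over $T_n$ are
$$
M_n:=E_\tau X(\tau_{n,1}),\qquad V_n:=E_\tau[X(\tau_{n,1})^2]-M_n^2 .
$$
For the component $X^l$ and the sets $T_n^l$ we write $M_n^l$ and $V_n^l$.

\section{Randomized Taylor expansion}\label{taylor}

\begin{proposition}\label{exp}
Let $X$ be a scalar homogeneous field with $E_X[X(0)^2]<\infty$, and let $\{T_n\}$ be pointwise averaging. Then for $P_X$-almost every $\omega$ we have $V_n\to Var_X[X(0)|\I_X]$ and, for all real sequences $s_n\to0$ at once,
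\begin{equation}\label{main}
E_\tau e^{is_n(X(\tau_{n,1})-M_n)}=1-\tfrac12s_n^2V_n+o(s_n^2).
\end{equation}
\end{proposition}

\begin{proof}
Put $\xi_n:=X(\tau_{n,1})$ and $h_r(x):=x^2\min(1,|x|/r)$, $r\in\N$. Apply \eqref{PET} to the functions $x,x^2,h_1,h_2,\dots$. Almost surely $M_n$ has a finite limit, $V_n\to Var_X[X(0)|\I_X]<\infty$, and
\begin{equation}\label{tail}
\lim_{r\to\infty}\lim_{n\to\infty}E_\tau h_r(\xi_n)=\lim_{r\to\infty}E_X[h_r(X(0))\,|\,\I_X]=0,
\end{equation}
the last equality by conditional dominated convergence. Fix such an $\omega$.

For each $r$ we have $|s_n|\le1/r$ when $n$ is large, and then \eqref{tay} gives
$$
\bigl|E_\tau e^{is_n\xi_n}-1-is_nM_n+\tfrac12s_n^2(V_n+M_n^2)\bigr|\le s_n^2\,E_\tau h_r(\xi_n).
$$
By \eqref{tail}, the left side is $o(s_n^2)$. As $M_n$ is bounded, we thus have
\begin{align*}
E_\tau e^{is_n\xi_n}&=1+is_nM_n-\tfrac12s_n^2(V_n+M_n^2)+o(s_n^2),\\
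e^{-is_nM_n}&=1-is_nM_n-\tfrac12s_n^2M_n^2+o(s_n^2).
\end{align*}
The product of these two lines is \eqref{main}.
\end{proof}

\section{The Central Limit Theorem}\label{clt}

\subsection{On earlier proofs}
Davydov and Tempelman deduce their theorem from the Lindeberg CLT. The work lies in checking its hypothesis \cite[\S3]{DT}. The Lindeberg fraction is not an ergodic average of a fixed function, since it contains $M_n$ in the integrand and both $M_n$ and $V_n$ in the truncation. They recenter it at the random limit of $M_n$, split it twice, and estimate the three resulting terms.

If $T=\Z$ and $T_n=\{1,\dots,n\}$, the randomized sample is Efron's bootstrap sample of size $k_n$. For independent identically distributed data, its almost sure CLT goes back to Singh \cite{Si} and to Bickel and Freedman \cite{BF}; see the survey \cite{CR}. Their arguments can be adapted to fields by using the PET in place of the law of large numbers. The first again passes through the Lindeberg theorem. The second then requires almost sure weak convergence of the law of $X(\tau_{n,1})$ to a conditional law of $X(0)$, the description of convergence in the Mallows metric, a coupling inequality for sums, and the classical CLT.

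The proof given here needs none of these intermediate results. Proposition \ref{exp} deals with the uncentered observation, so the mean enters only through the scalar factor $e^{-is_nM_n}$ and the normalization only through the choice of $s_n$. The one remaining estimate is \eqref{tail}, and it concerns nonrandom functions.

Both ingredients are old. The expansion follows L\'evy's proof of the classical CLT. The use of a decreasing sequence of majorants to take a limit inside ergodic averages is the device behind the ergodic theorem of Maker \cite{Ma} and Breiman \cite{Br}.

\subsection{Randomized Central Limit Theorem}

\begin{assumption}\label{ass}
For each $l=1,\dots,d$ the field $X^l$ is homogeneous,
$$
E_X[X^l(0)^2]<\infty,\qquad Var_X[X^l(0)|\I_{X^l}]>0\quad P_X\text{-a.s.},
$$
the sequence $\{T_n^l\}$ is pointwise averaging, and $k_n^l\to\infty$.
\end{assumption}

Neither ergodicity nor joint homogeneity of the components is required. Put $\mu^l:=E_XX^l(0)$, $\sigma^l:=(Var_XX^l(0))^{1/2}$ and
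$$
S_n^l:=\frac{\sum_{j=1}^{k_n^l}(X^l(\tau^l_{n,j})-M_n^l)}{(k_n^lV_n^l)^{1/2}} .
$$
A fraction with zero denominator is read as $0$; almost surely this happens for only finitely many $n$. Let $Z$ be a vector of $d$ independent standard normal variables.

\begin{theorem}[{\cite[Theorem 1]{DT}}]\label{CLT}
Let Assumptions \ref{ass} hold. Then for $P_X$-almost every $\omega$
$$
(S_n^1,\dots,S_n^d)\overset{P_\tau}{\Longrightarrow}Z .
$$
If the components are ergodic, the same is true with $(\sigma^l)^2$ in place of $V_n^l$. The exceptional set does not depend on the sequences $\{k_n^l\}$.
\end{theorem}

\begin{proof}
Fix an $\omega$ at which, for every component, Proposition \ref{exp} holds and the limit of $V_n^l$ is positive. Take one component and drop its index. For $u\in\R$, relation \eqref{main} with $s_n=u(k_nV_n)^{-1/2}$ and relation \eqref{pow} give
\begin{equation}\label{cf}
E_\tau e^{iuS_n}=\Bigl(1-\frac{u^2}{2k_n}+o\Bigl(\frac1{k_n}\Bigr)\Bigr)^{k_n}\to e^{-u^2/2}.
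\end{equation}
The variables $S_n^1,\dots,S_n^d$ are $P_\tau$-independent, so their joint characteristic function tends to that of $Z$. In the ergodic case $V_n^l\to(\sigma^l)^2$, and the change of normalization multiplies $S_n^l$ by a number tending to $1$.
\end{proof}

The other forms of the CLT in \cite[Theorems 2--5]{DT} follow at once.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass} hold.

1. Both convergences in Theorem \ref{CLT} also hold under $P_{X,\tau}$.

2. Let the vector field $X$ be homogeneous and ergodic, and let $\Sigma$ be the covariance matrix of $X(0)$. If all components are observed at one common array of points $\tau_{n,j}$, and $M_n:=(M_n^1,\dots,M_n^d)$, then
$$
k_n^{-1/2}\sum_{j=1}^{k_n}(X(\tau_{n,j})-M_n)\overset{P_{X,\tau}}{\Longrightarrow}N(0,\Sigma).
$$

3. If $(k_n^l)^{1/2}(M_n^l-\mu^l)\to0$ in $P_X$-probability for all $l$, the sums in Statements 1 and 2 may be centered at $\mu^l$ instead of $M_n^l$. If this convergence is almost sure, the same applies to Theorem \ref{CLT}.
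\end{corollary}

\begin{proof}
1. For a bounded continuous $g$, apply the bounded convergence theorem to $E_\tau g(S_n^1,\dots,S_n^d)$; the second normalization is treated in the same way.

2. Fix $u\in\R^d$ and use Proposition \ref{exp} for the scalar field $u\cdot X$ with $s_n=k_n^{-1/2}$. By \eqref{pow}, the $P_\tau$-characteristic function of the normalized sum at $u$ tends to $e^{-u\cdot\Sigma u/2}$ almost surely. Now integrate over $\omega$.

3. The change of centering adds a term which tends to $0$ in probability or almost surely, respectively.
\end{proof}

\subsection{Invariance principle}\label{ip}
Let $d=1$. Denote by $Z_n$ the random element of $C[0,1]$ which is linear between the points $p/k_n$ and takes at them the values
$$
S_{n,p}:=(k_nV_n)^{-1/2}\sum_{j=1}^p(X(\tau_{n,j})-M_n),\qquad p=0,\dots,k_n .
$$
Let $W$ be the standard Wiener process. In view of Example \ref{convex}, the next theorem contains Theorems 7--9 of \cite{DT}. There they are derived from Prokhorov's invariance principle for triangular arrays. We use instead \eqref{cf} and the familiar tightness argument based on Doob's inequality.

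\begin{theorem}\label{IP}
Let Assumptions \ref{ass} hold with $d=1$. Then $Z_n\overset{P_\tau}{\Longrightarrow}W$ for $P_X$-almost every $\omega$, and $Z_n\overset{P_{X,\tau}}{\Longrightarrow}W$. If $X$ is ergodic, $V_n$ may be replaced by $\sigma^2$. If $k_n^{1/2}(M_n-\mu)\to0$ almost surely, the sums may be centered at $\mu$.
\end{theorem}

\begin{proof}
Fix $\omega$ as in the proof of Theorem \ref{CLT}. With the exponent $b_n\le k_n$ in \eqref{cf} we get
\begin{equation}\label{block}
S_{n,b_n}\overset{P_\tau}{\Longrightarrow}W(\delta)\qquad\text{if } b_n/k_n\to\delta .
\end{equation}
The sums $S_{n,p}$ have independent stationary increments, and $Z_n(t)-S_{n,\lfloor k_nt\rfloor}$ has second moment at most $1/k_n$. So the finite-dimensional distributions of $Z_n$ converge to those of $W$.

Since $Z_n(0)=0$, tightness follows \cite[Theorem 8.3]{B} if, for each $\eps>0$,
$$
a(\delta):=\limsup_n\sup_tP_\tau\Bigl\{\sup_{s\in[t,t+\delta]\cap[0,1]}|Z_n(s)-Z_n(t)|\ge4\eps\Bigr\}=o(\delta),\quad\delta\to0 .
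$$
Let $0<\delta<1$ and let $n$ be large. Each of these intervals is covered by $b_n:=\lceil\delta k_n\rceil+1$ consecutive intervals of linearity of $Z_n$. Hence the probability above is at most
$$
P_\tau\Bigl\{\max_{p\le b_n}|S_{n,p}|\ge2\eps\Bigr\}\le\eps^{-1}E_\tau(|S_{n,b_n}|-\eps)^+,
$$
by Doob's inequality for the submartingale $(|S_{n,p}|-\eps)^+$. As $E_\tau S_{n,b_n}^2\le1$, the variables on the right are uniformly integrable, and \eqref{block} yields
$$
a(\delta)\le\eps^{-1}E(|W(\delta)|-\eps)^+\le\eps^{-4}EW(\delta)^4=3\delta^2\eps^{-4}.
$$
This proves the convergence under $P_\tau$. The passage to $P_{X,\tau}$ is the same as in Corollary \ref{cor}. Finally, the change of normalization multiplies $Z_n$ by a number tending to $1$, and the change of centering moves it by at most $k_n^{1/2}|M_n-\mu|V_n^{-1/2}$ in the uniform norm.
\end{proof}

\section{Empirical distributions}\label{ed}
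In this section $X$ is an ergodic homogeneous field with values in $\R^d$, and no moments are assumed. The whole vector is observed at $k_n\to\infty$ independent uniform points $\tau_{n,j}$ of pointwise averaging sets $T_n$.

Let $\nu$ be the law of $X(0)$ and $\nu_n$ the $P_\tau$-law of $X(\tau_{n,1})$. Inequalities and minima of vectors are taken coordinatewise. For $x\in\R^d$ put $Q_x:=\{y:y\le x\}$ and
\begin{gather*}
F(x):=\nu(Q_x),\qquad M_n(x):=\nu_n(Q_x),\qquad F_n(x):=\frac1{k_n}\sum_{j=1}^{k_n}\1_{Q_x}(X(\tau_{n,j})),\\
L_n:=k_n^{1/2}(F_n-M_n),\qquad G_n:=k_n^{1/2}(F_n-F).
\end{gather*}
We write $\|\cdot\|$ for the supremum norm. By right continuity, the suprema below may be restricted to rational points, so they are measurable.

Empirical processes of triangular arrays have been studied before, by Neuhaus \cite{Ne} for continuous distribution functions and by Gin\'e and Zinn \cite{GZ} for general classes of functions. We do not rely on these results. Both theorems of this section come from one inequality, which combines the usual symmetrization \cite{LT} with the idea of taking maxima one coordinate at a time (compare Wichura \cite{Wi}).

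\subsection{A maximal inequality and a grid}

\begin{lemma}\label{max}
Let $Y_1,\dots,Y_k$ be i.i.d.\ vectors in $\R^d$, and let $\theta_1,\dots,\theta_k$ be independent fair signs, independent of these vectors. For a Borel set $A$ put
$$
D(A):=\sup_x\Bigl|\sum_{j=1}^k\bigl(\1_{A\cap Q_x}(Y_j)-P\{Y_j\in A\cap Q_x\}\bigr)\Bigr| .
$$
Then for every convex nondecreasing $\Psi:[0,\infty)\to[0,\infty)$
$$
E\Psi(D(A))\le2^dE\Psi\Bigl(2\Bigl|\sum_{j=1}^k\theta_j\1_A(Y_j)\Bigr|\Bigr).
$$
\end{lemma}

\begin{proof}
For $0\le l\le d$ let $f_j^l(x):=\1_A(Y_j)\1\{Y_j^1\le x^1,\dots,Y_j^l\le x^l\}$, so that $f_j^0\equiv\1_A(Y_j)$. Let $(\tilde f_j^d)$ be an independent copy of $(f_j^d)$. Jensen's inequality, the symmetry of $f_j^d-\tilde f_j^d$ and the convexity of $\Psi$ give
$$
E\Psi(D(A))\le E\Psi\Bigl(\Bigl\|\sum_j\theta_j(f_j^d-\tilde f_j^d)\Bigr\|\Bigr)\le E\Psi\Bigl(2\Bigl\|\sum_j\theta_jf_j^d\Bigr\|\Bigr).
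$$
We use L\'evy's reflection inequality \cite[Proposition 2.3]{LT}: for fixed vectors $g_j$ of a normed space and $a>0$,
$$
P\Bigl\{\max_{p\le k}\Bigl\|\sum_{j\le p}\theta_jg_j\Bigr\|>a\Bigr\}\le2P\Bigl\{\Bigl\|\sum_{j\le k}\theta_jg_j\Bigr\|>a\Bigr\}.
$$
Fix $l\ge1$, condition on the $Y_j$, and number them so that $Y_1^l\le\dots\le Y_k^l$. Then $\sum_j\theta_jf_j^l(x)=\sum_{j\le p}\theta_jf_j^{l-1}(x)$, where $p$ is the number of $j$ with $Y_j^l\le x^l$. Consequently
$$
P\Bigl\{\Bigl\|\sum_j\theta_jf_j^l\Bigr\|>a\Bigr\}\le2P\Bigl\{\Bigl\|\sum_j\theta_jf_j^{l-1}\Bigr\|>a\Bigr\}.
$$
Apply this for $l=d,\dots,1$ and integrate with respect to $d\Psi(2a)$.
\end{proof}

We write $D_n(A)$ for $D(A)$ when $\omega$ is fixed, $k=k_n$ and $Y_j=X(\tau_{n,j})$.

Given $r\in\N$, mark on the $l$-th axis the quantiles
$$
\inf\{a:P_X(X^l(0)\le a)\ge p/r\},\qquad p=1,\dots,r-1 .
$$
The rest of the axis consists of at most $r$ open intervals $I$. The strips $\{y:y^l\in I\}$, for all $l$ and $I$, form a family $\A_r$ of at most $dr$ sets, each of $\nu$-measure at most $1/r$.

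Let $\pi_rx$ be obtained by rounding each coordinate of $x$ down to a marked point, or to $-\infty$ if this is impossible. In the latter case $Q_{\pi_rx}$ is empty, and $F$, $M_n$, $L_n$ are taken to be $0$ at $\pi_rx$. The map $\pi_r$ has finitely many values. Rounding the coordinates one by one shows that
\begin{equation}\label{grid}
Q_x\setminus Q_{\pi_rx}\ \text{ is a disjoint union of at most $d$ sets }A\cap Q_y,\ A\in\A_r .
\end{equation}

Let $A$ run over the countably many sets which belong to some $\A_r$ or have the form $Q_{\pi_rx}$. By the PET for the fields $\1_A(X(t))$, there is an event $\Lambda$ of $P_X$-probability $1$ on which $\nu_n(A)\to\nu(A)$ for all these sets. On $\Lambda$, relation \eqref{grid} gives $\limsup_n\|M_n-F\|\le d/r$ for every $r$. Thus
\begin{equation}\label{unif}
\|M_n-F\|\to0\qquad\text{on }\Lambda .
\end{equation}

\subsection{Randomized Glivenko--Cantelli theorem}

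\begin{theorem}\label{GC}
Under the assumptions of this section, let $k_n/\log n\to\infty$; this holds, in particular, if $k_n$ is strictly increasing. Then $\|F_n-F\|\to0$ with $P_{X,\tau}$-probability $1$.
\end{theorem}

\begin{proof}
Take $A=\R^d$ and $\Psi(y)=e^{\eps y/4}$ in Lemma \ref{max}. Since $\cosh y\le e^{y^2/2}$, Markov's inequality gives
$$
P_\tau\{\|F_n-M_n\|>\eps\}\le2^{d+1}e^{-k_n\eps^2/4}(\cosh(\eps/2))^{k_n}\le2^{d+1}e^{-k_n\eps^2/8}.
$$
These bounds are summable for each $\eps>0$. The Borel--Cantelli lemma and \eqref{unif} finish the proof.
\end{proof}

\begin{remark}
This is Theorem 10 of \cite{DT} if the condition $k_n\uparrow\infty$ stated there is understood as strict increase. Some growth condition is needed. Suppose that $X(0)$ equals $0$ or $1$ with probability $1/2$ each, the rows of the array $\{\tau_{n,j}\}$ are independent, and $k_n=o(\log n)$. For almost every $\omega$ and all large $n$, all observations in the $n$-th row vanish with $P_\tau$-probability at least $3^{-k_n}\ge1/n$. Hence almost surely $F_n(0)=1$ infinitely often, while $F(0)=1/2$.
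\end{remark}

\subsection{Convergence of empirical processes}
We work in the space $\ell^\infty(\R^d)$ of bounded functions, where weak convergence is defined by outer expectations. We use the following criterion \cite[Theorem 18.14 and Lemma 18.15]{V}. A sequence of bounded processes converges weakly to a tight limit if

(i) its finite-dimensional distributions converge, and

(ii) for all $\eps,\eta>0$ the index set has a finite partition such that the outer probability of an oscillation of size at least $\eps$ on some cell has upper limit at most $\eta$.

\noindent
If the limit $U$ is centered Gaussian, its paths can be taken uniformly continuous for the semimetric $(E|U(x)-U(y)|^2)^{1/2}$.

\begin{theorem}\label{BB}
Under the assumptions of this section, with $F$ arbitrary, $L_n\Longrightarrow\mathring W_F$ in $\ell^\infty(\R^d)$, both under $P_\tau$ for $P_X$-almost every $\omega$ and under $P_{X,\tau}$. Here $\mathring W_F$ is a tight centered Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$; its paths are continuous if $F$ is continuous.

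If, moreover, $k_n^{1/2}\|M_n-F\|\to0$ in $P_X$-probability, then $G_n\overset{P_{X,\tau}}{\Longrightarrow}\mathring W_F$.
\end{theorem}

\begin{proof}
Fix $\omega\in\Lambda$.

{\bf Step 1.} A finite linear combination $\sum_pc_pL_n(x_p)$ is $k_n^{-1/2}$ times a sum of $k_n$ i.i.d.\ centered variables, bounded by $\sum_p|c_p|$, with variance
$$
v_n=\sum_{p,q}c_pc_q\bigl(M_n(x_p\wedge x_q)-M_n(x_p)M_n(x_q)\bigr).
$$
By \eqref{unif}, $v_n$ tends to the same expression with $F$ in place of $M_n$; call it $v$. By \eqref{tay} and \eqref{pow},
$$
E_\tau e^{i\sum_pc_pL_n(x_p)}=\Bigl(1-\frac{v_n}{2k_n}+O(k_n^{-3/2})\Bigr)^{k_n}\to e^{-v/2}.
$$
This proves (i) and identifies the limit.

{\bf Step 2.} By \eqref{grid},
$$
\Delta_{n,r}:=\sup_x|L_n(x)-L_n(\pi_rx)|\le d\,k_n^{-1/2}\max_{A\in\A_r}D_n(A).
$$
The fourth moment of $\sum_j\theta_j\1_A(X(\tau_{n,j}))$ is at most $k_n\nu_n(A)+3k_n^2\nu_n(A)^2$. So Lemma \ref{max} with $\Psi(y)=y^4$ gives
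$$
\limsup_nE_\tau\Delta_{n,r}^4\le2^{d+4}d^4\sum_{A\in\A_r}3\nu(A)^2\le\frac{3\cdot2^{d+4}d^5}{r}.
$$
On each level set of $\pi_r$ the oscillation of $L_n$ is at most $2\Delta_{n,r}$. Markov's inequality with $r$ large proves (ii).

{\bf Step 3.} The limits, the partitions and the bounds just obtained do not depend on $\omega$. Hence (i) and (ii) hold under $P_{X,\tau}$ as well, by bounded convergence and by the reverse Fatou lemma for the probabilities in (ii). The continuity of the paths for continuous $F$ follows from
$$
E|\mathring W_F(x)-\mathring W_F(y)|^2\le F(x)+F(y)-2F(x\wedge y).
$$
The last assertion follows from $\|G_n-L_n\|=k_n^{1/2}\|M_n-F\|$.
\end{proof}

\begin{remark}
In \cite[Theorem 12]{DT} the function $F$ is continuous, and convergence is taken in a space of Skorokhod type, which contains the continuous functions and has a topology weaker than the uniform one. That statement follows from Theorem \ref{BB} by the continuous mapping theorem. Likewise, if $d=1$, $F$ is continuous and $k_n^{1/2}\|M_n-F\|\to0$ in probability, then $k_n^{1/2}\|F_n-F\|$ converges under $P_{X,\tau}$ to the Kolmogorov distribution.
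\end{remark}

\appendix
\vskip0.5cm
\centerline{\textbf{APPENDIX}}

\section{Non-uniform distributions and general groups}
The structure of $T$ and the uniformity of the points were used only through \eqref{PET}. Let $T$ be a measurable group, and let $\{q_n\}$ be probability measures on it such that
$$
\int_Tf(X(t))\,q_n(dt)\to E_X[f(X(0))\,|\,\I_X]\qquad P_X\text{-a.s.}
$$
whenever $X$ is a scalar homogeneous field and $E_X|f(X(0))|<\infty$ (here $0$ is the identity of $T$). If the points of each array are drawn according to such a sequence, Proposition \ref{exp}, Theorems \ref{CLT}--\ref{BB} and Corollary \ref{cor} remain true under their other hypotheses, with the same proofs. Examples of such sequences are collected in Appendices B and C of \cite{DT}.

\end{document}
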